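\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\setto}{\rightrightarrows}

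\title{The Relative Entropy Cannot Be Assembled from\\ Piecewise Smooth Monotone Operators on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauster, Luke \& Tam described a class of monotone operators on the real line which is stable under sums, positive multiples and inverses. We study the operators in several variables that can be assembled from its piecewise $C^\infty$ members by these operations and affine substitutions. For a map defined by a nonsingular system of polynomial and exponential equations, we prove that such a formula can exist only if the Jacobian remains symmetric when it is computed with the false rule $\exp'=q\exp$. The proof is by reduction modulo a prime. Consequently, in the region where the proximity operator of the relative entropy has positive values, every such formula is wrong almost everywhere. In contrast, for every power divergence other than the two Kullback--Leibler divergences, a formula exists near each point of the corresponding region. We also prove two local results for gradients of functions with positive definite Hessian. The symmetry test is sufficient for algebraic functions plus sums of algebraic multiples of logarithms of algebraic functions. Once the gradient of the relative entropy is admitted as a building block, all functions defined by such systems are reached.
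\end{abstract}

\section{Introduction}

Proximity operators are seldom computed from their definition. In practice, one starts from a table of known cases and applies calculus rules. It is therefore useful to know what a given table and a given set of rules can produce, and which further entries are indispensable.

Building on the symbolic convex analysis of Bauschke \& von Mohrenschildt \cite{BM} and Borwein \& Hamilton \cite{BH}, Lauster, Luke \& Tam \cite{LLT} introduced a class $\cT$ of monotone operators on the real line. They proved that it is stable under sums, nonnegative multiples, inverses, resolvents and parallel sums, and they observed that separable operators on $\R^n$ can be treated coordinatewise. The natural next step is to add the chain rule $T\mapsto A^\top T(A\,\cdot+b)+c$. Combined with inversion, this rule creates hidden variables, and it leads well beyond the separable case. The purpose of this paper is to find out how far it leads when the one-dimensional operators are piecewise $C^\infty$.

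The resulting formulas include the optimality systems of Rockafellar's monotropic programs \cite{Rock}. In electrical terms, they describe networks of two-terminal resistors and ideal transformers. The closest earlier result known to us is due to Chua \& Curtin \cite{CC}, who realized every continuous piecewise linear gradient by such a network, without requiring the resistors to be monotone. For a different set of building blocks, Scheiderer \cite{Sch2} proved that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are second-order cone representable. On the negative side, there are the classical results of Hilbert and Ostrowski \cite{Ost} on functions which are not superpositions of analytic functions of one variable. They say nothing about the \emph{relative entropy}
\[
\kappa(x_1,x_2):=x_1\log(x_1/x_2)\qquad(x_1,x_2>0),
\]
which is such a superposition. Its proximity operator can even be found by solving one scalar equation with two parameters \cite{ECP}.

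Our main result is an obstruction which applies to such functions and which a computer algebra system can evaluate. Suppose a map $P\colon\R^n\supseteq X\to\R^n$ is defined by a nonsingular system of polynomial and exponential equations. Compute its Jacobian with the false rules $\exp'=q\exp$ and $\log'u=1/(qu)$, where $q$ is an indeterminate. If the result is not symmetric, then no formula in piecewise $C^\infty$ one-dimensional operators agrees with $P$ on a set of positive measure. More generally, if piecewise $C^\infty$ monotone operators on $\R^d$ are admitted at a cost of $\lfloor d/2\rfloor$ per occurrence, then the total cost is at least half the rank of the skew-symmetric part (Theorem~\ref{th:lower}). The building blocks need not be elementary or analytic. For $\nabla\kappa$ the two off-diagonal entries are $-1/(qx_2)$ and $-1/x_2$, so the test fails.

We complement the lower bound by two local constructions for gradients of functions with positive definite Hessian. The test is sufficient for functions $r_0+\sum_kr_k\log s_k$ in which the $r_k$ and $s_k$ are algebraic and $r_0$ may also contain real powers (Theorem~\ref{th:exact}). Moreover, the single extra operator $\nabla\kappa$ suffices for all functions defined by nonsingular polynomial and exponential systems (Theorem~\ref{th:complete}). Section~\ref{s:examples} gives applications. In particular, among the power divergences with arbitrary real exponent, the two Kullback--Leibler divergences are the only ones whose proximity operators are locally out of reach (Corollary~\ref{cor:power}).

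The lower bound makes no claim about members of $\cT$ whose pieces are merely continuous. Nor does it concern the method of \cite{BH}, in which the one-dimensional functions depend on the other variables as parameters.

\section{Preliminaries}

We follow the notation of \cite{LLT}. An operator $T\colon\R^n\setto\R^n$ is \emph{monotone} if $\langle x-x',v-v'\rangle\ge0$ for all $(x,v),(x',v')\in\gph T$. We write $\cT^\infty$ for the set of maximal monotone operators on $\R$ which, on each of the open intervals cut out by finitely many breakpoints, are empty, constant, or strictly increasing and $C^\infty$. Thus $\cT^\infty\subseteq\cT$. Submanifolds are $C^\infty$ and without boundary, \emph{null} refers to Lebesgue measure, and rings are commutative with identity.

Two elementary observations will be used without further comment. First, let $T$ be monotone and let $P$ be continuous on an open set $X$, with $P(x)\in T(x)$ for $x\in X$. Then $T(x)=\{P(x)\}$ on $X$, as one sees by comparing $x$ with $x+\theta h$ and letting $\theta\downarrow0$. Second, let $f$ be proper, lsc and convex, let it be smooth on an open set $X$, and let $\lambda>0$. Then $I+\lambda\nabla f$ is a diffeomorphism of $X$ onto an open set, on which its inverse is $\prox_f^\lambda=(I+\lambda\partial f)^{-1}$.

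The lower bound relies on the following identities, which also underlie the theory of $p$-curvature \cite[\S5]{Katz}.

\begin{fact}[Jacobson {\cite[\S V.7]{Jac}}, Hochschild \cite{Hoch}]\label{fact:p}
Let $D$ and $D'$ be derivations of a ring of prime characteristic $p$, and let $a,s$ be elements of the ring.
\begin{enumerate}[(a)]
\itemsep0em
\item $D^p$ is a derivation.
\item $(aD)^p=a^pD^p+(aD)^{p-1}(a)\,D$.
\item $(D+D')^p-D^p-(D')^p$ is a linear combination, over $\Fp$, of iterated commutators of $D$ and $D'$.
\item If $Ds=as$, then $D^ps=(D^{p-1}a+a^p)s$.
\end{enumerate}
\end{fact}

The next result, on generalized Albanese varieties, is needed only for the logarithmic terms in Theorem~\ref{th:exact}.

\begin{fact}[Faltings \& W\"ustholz \cite{FW}]\label{fact:albanese}
Let $\omega$ be a closed regular $1$-form on a smooth irreducible affine complex variety $Y$. Then there are a commutative complex algebraic group $G$, a morphism $\gamma\colon Y\to G$ and a translation invariant regular $1$-form $\eta$ on $G$ such that $\omega=\gamma^*\eta$.
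\end{fact}

\section{Operators in Several Dimensions}

We begin by specifying the calculus.

\begin{definition}[Blocks and formulas]\label{def:formula}
A \emph{block} of dimension $d$ is a monotone operator $S\colon\R^d\setto\R^d$ whose graph is a countable union of submanifolds. A \emph{formula} is a finite expression which builds an operator from blocks by means of
\begin{enumerate}[(i)]
\itemsep0em
\item positive multiples $\lambda T$;
\item sums $T_1+T_2$;
\item inverses $T^{-1}$; and
\item affine substitutions $x\mapsto A^\top T(Ax+b)+c$, where $A$ is a real matrix of any shape.
\end{enumerate}
If the blocks in a formula, listed with repetition, have dimensions $d_1,\dots,d_N$, then the \emph{weight} of the formula is $\sum_i\lfloor d_i/2\rfloor$.
\end{definition}

\begin{remark}\label{rem:formula}
Every formula defines a monotone operator. The members of $\cT^\infty$ are blocks, and formulas in these blocks have weight zero. A product $T_1\times\dots\times T_N$ is a sum of affine substitutions, so separable operators, resolvents and parallel sums are available at no cost.

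Separable convex programs are covered too. Let $f(x)=\inf\{\sum_if_i(u_i):Au=x\}$ with $\partial f_i\in\cT^\infty$, and let $S$ be the product of the $\partial f_i$. If $u$ attains the infimum and $v\in\partial f(x)$, then $A^\top v\in S(u)$. Hence $\partial f(x)\subseteq(AS^{-1}A^\top)^{-1}(x)$ wherever the infimum is attained.
\end{remark}

For pairs of vectors of equal length, put $\sigma\big((u,v),(u',v')\big):=\langle u,v'\rangle-\langle u',v\rangle$. The following lemma is a form of Tellegen's theorem \cite{Tel}.

\begin{lemma}[Normal form]\label{lem:normal}
Let $T\colon\R^n\setto\R^n$ be given by a formula with blocks $S_1,\dots,S_N$. There are real numbers $\lambda_i$ and a possibly empty affine subspace $\Lambda\subseteq\R^{2n}\times\prod_i\R^{2d_i}$ with the following properties.
\begin{enumerate}[(a)]
\itemsep0em
\item For each $z_0\in\gph T$ there are $z_i\in\gph S_i$ with $(z_0,z_1,\dots,z_N)\in\Lambda$.
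\item For all $z,z'\in\Lambda-\Lambda$, one has $\sigma(z_0,z_0')=\sum_{i=1}^N\lambda_i\sigma(z_i,z_i')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the formula. For a block, take the diagonal and $\lambda_1=1$. For $\lambda T$, replace the component $z_0=(x,v)$ by $(x,\lambda v)$ and each $\lambda_i$ by $\lambda\lambda_i$. For $T^{-1}$, replace it by $(v,x)$ and each $\lambda_i$ by $-\lambda_i$. For a sum and an affine substitution, keep the numbers $\lambda_i$ and take, respectively,
\begin{gather*}
\{(x,v_1+v_2,w_1,w_2):(x,v_1,w_1)\in\Lambda_1,\ (x,v_2,w_2)\in\Lambda_2\},\\
\{(x,A^\top v+c,w):(Ax+b,v,w)\in\Lambda\}.
\end{gather*}
Property (a) is immediate in each case. Property (b) follows from the definition of $\sigma$ and the identity $\langle h,A^\top v\rangle=\langle Ah,v\rangle$.
\end{proof}

The hidden variables $z_i$ need not be unique, nor depend smoothly on $z_0$. For our purposes it is enough to select them as formal power series.

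\begin{lemma}[Formal selections]\label{lem:sard}
Let $G\subseteq\R^M$ be a submanifold, $\Lambda\subseteq\R^M$ an affine subspace and $\pi\colon\R^M\to\R^n$ a linear map. Suppose $\pi(G\cap\Lambda)$ is not null. Then there is a smooth map $z$ from a neighborhood of some $\bar x\in\R^n$ to $G$ such that $\pi(z(x))=x$ and the Taylor series of $z$ at $\bar x$ satisfies the equations of $\Lambda$.
\end{lemma}

\begin{proof}
Let $\Psi$ be an affine map with zero set $\Lambda$. Choose a submanifold $G'\subseteq G$ of least dimension such that $\pi(G'\cap\Lambda)$ is not null. Since countably many charts cover $G'$, we may assume that one does.

Consider a point of $G'\cap\Lambda$ at which $\Psi|_{G'}$ does not vanish to infinite order. It lies on one of the countably many hypersurfaces $\{\psi=0,\ d\psi\ne0\}$ of $G'$, where $\psi$ is a partial derivative, of order zero or more, of a component of $\Psi|_{G'}$. By minimality, such points project to a null set. By Sard's theorem, so do the points at which $\pi|_{G'}$ is not a submersion. Hence $G'\cap\Lambda$ contains a point at which $\Psi|_{G'}$ vanishes to infinite order and $\pi|_{G'}$ is a submersion. Any smooth local section of $\pi|_{G'}$ through this point has the required properties.
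\end{proof}

Next we describe the maps to which our test applies. The underlying systems are often called Khovanskii systems; see, for instance, \cite{Kirby}.

\begin{definition}[$\cE$-functions]\label{def:E}
An \emph{exponential system} consists of $M$ equations in unknowns $y_1,\dots,y_M$ and parameters $x\in\R^n$, each of which is a real polynomial equation $F(x,y)=0$ or has the form $y_a=\exp(y_b)$. A \emph{nonsingular solution} at $\bar x$ is an analytic germ $y(x)$ which solves the system and for which the Jacobian with respect to $y$ is invertible at $(\bar x,y(\bar x))$. A germ belongs to $\cE$ if it is a component of a nonsingular solution. It is \emph{algebraic} if only polynomial equations are needed. A function on an open set belongs to $\cE$ if all its germs do.
\end{definition}

\begin{remark}\label{rem:E}
Placing systems side by side, or substituting one into another, gives a block triangular Jacobian. Hence finitely many germs in $\cE$ can be obtained from one system, and $\cE$ is stable under sums, products and composition. It contains $\exp$, $\log$, reciprocals and real powers of positive germs. If a univariate germ in $\cE$ has nonzero derivative, then its inverse is in $\cE$: one makes the parameter an unknown and prescribes the value of the germ. By Cramer's rule, $\cE$ is also stable under partial differentiation. The algebraic germs are precisely the Nash germs, by the Artin--Mazur theorem \cite[\S8.4]{BCR}.
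\end{remark}

Let $\cM$ be the fraction field of $\R[[x-\bar x]]$, with its commuting derivations $\partial_1,\dots,\partial_n$. We identify analytic germs with their Taylor series.

\begin{definition}[Twisted derivatives]\label{def:twist}
Let $y$ be a nonsingular solution and let $q$ be an indeterminate. The \emph{twisted derivatives} $\delta_jy_b\in\cM(q)$ are the solution of the linear system
\begin{equation}\label{eq:twist}
\frac{\partial F}{\partial x_j}+\sum_b\frac{\partial F}{\partial y_b}\,\delta_jy_b=0,
\qquad\qquad
\delta_jy_a=q\,y_a\,\delta_jy_b,
\end{equation}
which has one equation for each $F=0$ and one for each $y_a=\exp(y_b)$. For a map $P=(P_1,\dots,P_n)$ with components in $\cE$, put
\[
\Omega_P:=\big(\delta_kP_j-\delta_jP_k\big)_{j,k=1}^n .
\]
\end{definition}

The matrix $J(q)$ of \eqref{eq:twist} reduces to the Jacobian at $q=1$. Thus the twisted derivatives exist, and they are analytic in $(x,q)$ near $(\bar x,1)$. We show in Proposition~\ref{prop:transfer} that they do not depend on the chosen system.

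To apply twisted differentiation to a formula, we must extend it to arbitrary smooth blocks. We do this in characteristic $p$. The first step follows the proof of the structure theorem for differential algebras \cite{Tressl}, carried out over the integers.

\begin{lemma}[Reduction modulo a prime]\label{lem:prime}
Let $R$ be the subring of $\cM$ generated over $\mathbb Z$ by finitely many elements $g_1,\dots,g_L$ and their partial derivatives of all orders. Then there is a ring homomorphism $\chi\colon R\to\Fp$ for some prime $p$.
\end{lemma}

\begin{proof}
For an index $\mu=(\gamma,i)\in\mathbb N_0^n\times\{1,\dots,L\}$, put $g_\mu:=\partial^\gamma g_i$ and $\mu+\beta:=(\gamma+\beta,i)$. Order the indices lexicographically by $(|\gamma|,i,\gamma)$. Each index has finitely many predecessors. Let $R_\mu$ be the ring generated by the $g_\nu$ with $\nu<\mu$. Then $\partial_jR_\mu\subseteq R_{\mu+e_j}$.

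Call $\mu$ \emph{dependent} if $g_\mu$ is algebraic over the fraction field of $R_\mu$. In that case, take a nonzero polynomial $Q$ over $R_\mu$ of least degree with $Q(g_\mu)=0$, and put $h_\mu:=Q'(g_\mu)\neq0$. Differentiating $Q(g_\mu)=0$ repeatedly gives
\begin{equation}\label{eq:separant}
h_\mu\,g_{\mu+\beta}\in R_{\mu+\beta}\qquad(\beta\ne0).
\end{equation}
By Dickson's lemma, there are finitely many dependent indices $\mu_l$ such that every dependent index has the form $\mu_l+\beta$. Choose an index $\nu$ beyond all the $\mu_l$, and let $B$ be the finitely generated ring obtained from $R_\nu$ by inverting the $h_{\mu_l}$. By \eqref{eq:separant} and induction along the order,
\[
R\subseteq B\,[\,g_\mu:\mu\ge\nu,\ \mu\text{ not dependent}\,].
\]
Each adjoined element is transcendental over the field generated by its predecessors, so the right side is a polynomial ring over $B$. It therefore suffices to map $B$ to some $\Fp$.

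By the Nullstellensatz, $B\otimes\mathbb Q$ maps to a number field $\mathbb Q(\theta)$, where $\theta$ is an algebraic integer. The image of $B$ lies in $\mathbb Z[\theta,1/N]$ for some integer $N\geq1$. The minimal polynomial of $\theta$, like every nonconstant integer polynomial, has a root modulo infinitely many primes. Any such prime which does not divide $N$ gives the required homomorphism.
\end{proof}

Given such $R$ and $\chi$, and a derivation $\xi=\sum_k\xi_k\partial_k$ with $\xi_k\in R$, define
\[
\widehat\xi\colon R\to\Fp[[t]],\qquad \widehat\xi a:=\sum_{\nu\ge0}\chi\big(\xi^{p^\nu}a\big)\,t^\nu .
\]
In particular, $\hp_j$ vanishes on the real constants in $R$, and $\hp_jx_k=\partial_jx_k$ whenever $x_k\in R$.

\begin{lemma}[Calculus in characteristic $p$]\label{lem:hat}
The following assertions hold.
\begin{enumerate}[(a)]
\itemsep0em
\item The map $\hp_j$ is additive, and $\hp_j(ab)=\chi(a)\hp_jb+\chi(b)\hp_ja$.
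\item If $s,\ell\in R$ satisfy $\partial_js=s\,\partial_j\ell$, then $\hp_js=(1-t)^{-1}\chi(s)\,\hp_j\ell$.
\item There are $c_k\in\Fp[[t]]$ with constant terms $\chi(\xi_k)$ such that $\widehat\xi=\sum_kc_k\hp_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compute in $\overline R:=R/pR$, through which $\chi$ factors. Every derivation of $\overline R$ vanishes on $p$-th powers. Since $\chi$ takes values in the prime field, $\chi(a^p)=\chi(a)$.

(a): Each $\partial_j^{p^\nu}$ is a derivation of $\overline R$, by Fact~\ref{fact:p}(a).

(b): By Fact~\ref{fact:p}(d) and induction, $\partial_j^{p^\nu}s=a_\nu s$, where $a_0=\partial_j\ell$ and $a_{\nu+1}=\partial_j^{p^{\nu+1}}\ell+a_\nu^p$. Hence $\chi(a_\nu)=\sum_{i\le\nu}\chi(\partial_j^{p^i}\ell)$. Multiply by $t^\nu$ and sum over $\nu$.

(c): We construct $c_{k,\nu}\in\overline R$, starting from $c_{k,0}=\xi_k$, such that
\begin{equation}\label{eq:frobenius}
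\xi^{p^\nu}=\sum_k\sum_{i=0}^\nu (c_{k,\nu-i})^{p^i}\,\partial_k^{p^i}.
\end{equation}
Suppose \eqref{eq:frobenius} holds for $\nu$. Write its right side as $D+D'$, where $D'=\sum_kc_{k,\nu}\partial_k$ collects the terms with $i=0$. The module $\mathfrak D:=\sum_k\overline R\,\partial_k$ contains $D'$ and is closed under commutators. The coefficients of $D$ are $p$-th powers. Hence the summands of $D$ commute, and $[D,a\partial_k]=D(a)\partial_k\in\mathfrak D$. By Fact~\ref{fact:p}(b) and (c), we obtain, modulo $\mathfrak D$,
\[
\xi^{p^{\nu+1}}\equiv D^p+(D')^p\equiv\sum_k\sum_{i=1}^\nu(c_{k,\nu-i})^{p^{i+1}}\partial_k^{p^{i+1}}+\sum_k(c_{k,\nu})^p\,\partial_k^p .
\]
Writing the remainder as $\sum_kc_{k,\nu+1}\partial_k$ gives \eqref{eq:frobenius} for $\nu+1$. Finally, apply \eqref{eq:frobenius} to an element of $\overline R$, then apply $\chi$ and sum against $t^\nu$. This gives the assertion with $c_k:=\sum_\nu\chi(c_{k,\nu})t^\nu$.
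\end{proof}

Part (b) is the false rule for the exponential, with $q=(1-t)^{-1}$. The next proposition shows that no information is lost in passing from $\delta_j$ to $\hp_j$.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $y$ be a nonsingular solution at $\bar x$, and let $\Sigma\subseteq\cM$ be finite. Let $Q$ be a polynomial with integer coefficients whose value at the family $(\delta_jy_b)_{j,b}$ is nonzero. Then $R$ and $\chi$ in Lemma~\ref{lem:prime} can be chosen so that $R$ contains $\Sigma$ and the components of $x$ and $y$, and so that the value of $Q$ at $(\hp_jy_b)_{j,b}$ is nonzero. Moreover, the twisted derivatives of a germ in $\cE$ do not depend on the system defining it.
\end{proposition}

\begin{proof}
Let $R_0$ be the ring generated by the components of $x$ and $y$ and the coefficients of the polynomial equations. Put $\Delta(q):=\det J(q)\in R_0[q]$. By Cramer's rule, $\delta_jy_b\in R_0[q,1/\Delta]$. So the given value of $Q$ equals $h/\Delta^e$ for some integer $e\ge0$ and some nonzero $h\in R_0[q]$.

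Let $R$ be generated by $R_0$, $\Sigma$, $1/\Delta(1)$, the reciprocal of one nonzero coefficient of $h$, and all their derivatives. Take $\chi$ from Lemma~\ref{lem:prime} and extend it to $R[q]$ by $\chi(q):=(1-t)^{-1}$. The series $\chi(\Delta)$ has constant term $\chi(\Delta(1))\ne0$. Hence $\chi$ extends further to a homomorphism $R[q,1/\Delta]\to\Fp[[t]]$.

By Lemma~\ref{lem:hat}(a) and (b), the series $\hp_jy_b$ solve the image of \eqref{eq:twist} under $\chi$. That system has an invertible matrix, so $\hp_jy_b=\chi(\delta_jy_b)$. The value of $Q$ at these series is thus $\chi(h)/\chi(\Delta)^e$. It is nonzero, because one coefficient of $h$ is a unit of $R$ and $(1-t)^{-1}$ is transcendental over $\Fp$.

For the last assertion, place two systems defining the same germ side by side, so that $y_a=y_b$ as germs. Then $\hp_jy_a-\hp_jy_b=0$ for every choice of $R$ and $\chi$. By the first assertion, $\delta_jy_a-\delta_jy_b=0$.
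\end{proof}

The last assertion is also a consequence of Ax's theorem \cite{Ax}. Combining systems as in Remark~\ref{rem:E} shows that twisted derivatives obey the sum, product and chain rules. They agree with ordinary derivatives on algebraic germs, while
\begin{equation}\label{eq:rules}
\delta_je^u=qe^u\delta_ju,\qquad \delta_j\log u=\frac{\delta_ju}{qu},\qquad \delta_ju^\tau=\tau u^{\tau-1}\delta_ju\quad(\tau\in\R).
\end{equation}
If $P$ is defined on a connected open set $X$, then $\Omega_P$ is analytic near $X\times\{1\}$. By the identity theorem, its rank over $\cM(q)$ is the same at every $\bar x\in X$. We call this even number the \emph{rank} of $\Omega_P$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $X\subseteq\R^n$ be open and connected, let $P\colon X\to\R^n$ have components in $\cE$, and let $\Omega_P$ have rank $2m$. If $T$ is given by a formula of weight less than $m$, then the set $\{x\in X:P(x)\in T(x)\}$ is null. In particular, if $\Omega_P\neq0$, this holds for every formula with blocks in $\cT^\infty$.
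\end{theorem}

\begin{proof}
Suppose the set is not null. Take $\Lambda$ and $\lambda_i$ from Lemma~\ref{lem:normal}. By countability, there are submanifolds $G_i\subseteq\gph S_i$ such that Lemma~\ref{lem:sard} applies to $G=\gph P\times G_1\times\dots\times G_N$ and the projection to $x$. We obtain $\bar x\in X$ and a smooth map $z=(z_0,\dots,z_N)$ with $z_0(x)=(x,P(x))$ and $z_i(x)\in G_i$.

By monotonicity, every tangent vector $(\dot u,\dot v)$ of $G_i$ satisfies $\langle\dot u,\dot v\rangle\ge0$. Hence $(\dot u,\dot v)\mapsto\dot u+\dot v$ is injective on each tangent space, and $\dim G_i\le d_i$. The minors of order $d_i+1$ of the Jacobian of $z_i$ therefore vanish identically.

From now on, replace $z$ by its Taylor series at $\bar x$. The Jacobian of $z_i$ has rank at most $d_i$ over $\cM$. For each $i$ with $d_i<n$, choose $n-d_i$ vectors $\xi\in\cM^n$ such that
\begin{equation}\label{eq:kernel}
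\sum_k\xi_k\,\partial_kz_i=0 .
\end{equation}
By Gaussian elimination, we may assume that they form a matrix containing an identity submatrix of order $n-d_i$. Since $z$ satisfies the equations of $\Lambda$, we can also write $z=\bar z+Ew$. Here $\bar z\in\Lambda$, the columns of the real matrix $E$ are a basis of $\Lambda-\Lambda$, and $w$ is a vector of power series.

Apply Proposition~\ref{prop:transfer} to a system defining $P$ at $\bar x$ and to a nonzero minor of $\Omega_P$ of order $2m$. Let $\Sigma$ consist of the $\lambda_i$ and the entries of $\bar z$, $E$, $w$ and all the chosen vectors $\xi$. Then
\[
\widehat\Omega:=\big(\hp_kP_j-\hp_jP_k\big)_{j,k}=\big(\sigma(\hp_jz_0,\hp_kz_0)\big)_{j,k}
\]
has rank at least $2m$ over $\Fp((t))$. We have $\hp_jz=\chi(E)\,\hp_jw$. The identity in Lemma~\ref{lem:normal}(b) holds for pairs of columns of $E$ and is preserved by $\chi$. Consequently,
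\begin{equation}\label{eq:additive}
\widehat\Omega=\sum_{i=1}^N\chi(\lambda_i)\,W_i,\qquad W_i:=\big(\sigma(\hp_jz_i,\hp_kz_i)\big)_{j,k}.
\end{equation}

By Lemma~\ref{lem:hat}(c), each relation \eqref{eq:kernel} gives a relation $\sum_kc_k\hp_kz_i=\widehat\xi z_i=0$. For fixed $i$, the resulting $n-d_i$ vectors $c$ are linearly independent, because their constant terms $\chi(\xi)$ are. Thus $\hp_1z_i,\dots,\hp_nz_i$ span a space of dimension at most $d_i$. This is trivially true also when $d_i\ge n$. It follows that $W_i$ has rank at most $d_i$. As $W_i$ is alternating, its rank is even, and hence at most $2\lfloor d_i/2\rfloor$. Now \eqref{eq:additive} gives $m\le\sum_i\lfloor d_i/2\rfloor$, a contradiction.
\end{proof}

\begin{remark}
Monotonicity was used only to obtain $\dim G_i\le d_i$. The theorem therefore remains true if every countable union of points and smooth curves in the plane is admitted as a one-dimensional block. So the non-monotone resistors allowed in \cite{CC} do not help, as long as they are piecewise $C^\infty$.
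\end{remark}

\section{Construction of Formulas}

We now turn to sufficient conditions. Fix $\bar x\in\R^n$, let $\cE$ denote the algebra of $\cE$-germs at $\bar x$, and put $V:=\cE/\R$. We work in $V\otimes_\R V$, so additive constants in either factor are ignored. The \emph{symbol} of a tensor is the $n\times n$ matrix defined by linearity from $a\otimes b\mapsto\nabla a(\bar x)\nabla b(\bar x)^\top$. For $f\in\cE$, the tensor
\[
K_f:=\sum_jx_j\otimes\partial_jf
\]
has symbol $\nabla^2f(\bar x)$. Our first lemma is an analogue of the factorization theorems of Yannakakis \cite{Yan} and Gouveia, Parrilo \& Thomas \cite{GPT}. The use of tensors, and the absorption of errors into a positive definite term in the second lemma, resemble Scheiderer's method \cite{Sch1,Sch2}.

\begin{lemma}[From tensors to formulas]\label{lem:factor}
Let $S_1,\dots,S_N$ be blocks, and let $u_i,v_i\in\cE^{d_i}$ satisfy $v_i(x)\in S_i(u_i(x))$ near $\bar x$. If $K_f=\sum_i\sum_{l=1}^{d_i}u_{il}\otimes v_{il}$, then some formula in which each $S_i$ occurs once, and no other block occurs, agrees with $\nabla f$ near $\bar x$.
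\end{lemma}

\begin{proof}
Let $S:=S_1\times\dots\times S_N$. Collect the $u_i$ and $v_i$ into vectors $u$ and $v$, with values $\bar u$ and $\bar v$ at $\bar x$. For all $x,x'$ in a small ball $U$ about $\bar x$, the hypothesis gives
\begin{equation}\label{eq:pairing}
\langle x-\bar x,\nabla f(x')-\nabla f(\bar x)\rangle=\langle u(x)-\bar u,v(x')-\bar v\rangle .
\end{equation}
The span of the vectors $(x-\bar x,u(x)-\bar u)$, $x\in U$, projects onto $\R^n$. Hence it is the range of a linear map $(h,w)\mapsto(h,Bh+Cw)$. By \eqref{eq:pairing},
\[
B^\top(v(x')-\bar v)=\nabla f(x')-\nabla f(\bar x),\qquad C^\top(v(x')-\bar v)=0 .
\]
Define
\[
T_1(x,w):=\begin{bmatrix}B&C\end{bmatrix}^\top\Big(S\big(\bar u+B(x-\bar x)+Cw\big)-\bar v\Big)+\big(\nabla f(\bar x),0\big).
\]
For each $x\in U$ there is a $w$ with $(\nabla f(x),0)\in T_1(x,w)$. If $A$ denotes the embedding $h\mapsto(h,0)$, then $T:=(A^\top T_1^{-1}A)^{-1}$ satisfies $\nabla f(x)\in T(x)$ on $U$. Since $T$ is monotone, it agrees with $\nabla f$ there.
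\end{proof}

Let $\cN$ be the linear span of the tensors $u\otimes S(u)$, where $u\in\cE$ and $S$ is a univariate $\cE$-germ at $u(\bar x)$. Let $\cC\subseteq\cN$ be the convex cone of finite sums of such tensors with $S'(u(\bar x))>0$. A germ with positive derivative can be continued by affine pieces to a member of $\cT^\infty$. Tensors in $\cC$ can therefore be used in Lemma~\ref{lem:factor} with blocks in $\cT^\infty$.

\begin{lemma}[Restoring monotonicity]\label{lem:cone}
If $K\in\cN$ has a positive definite symbol, then $K\in\cC$.
\end{lemma}

\begin{proof}
Write $u^{\otimes2}:=u\otimes u$, which lies in $\cC$. Suppose $S'(u(\bar x))=0$ and $\varepsilon>0$. Then
\begin{equation}\label{eq:small}
\varepsilon u^{\otimes2}+u\otimes S(u)\in\cC,\qquad \varepsilon^2u^{\otimes2}-S(u)^{\otimes2}\in\cC .
\end{equation}
The first membership is clear. The second tensor equals $\frac12(a\otimes b+b\otimes a)$ with $a=\varepsilon u+S(u)$ and $b=\varepsilon u-S(u)$. Each of $a,b$ is a univariate $\cE$-function of the other, with derivative $1$ at the base point, which proves the second membership.

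Splitting off linear parts, write
\[
K=Q+\sum_iu_i\otimes S_i(u_i),\qquad Q=\sum_ic_iu_i^{\otimes2},\qquad S_i'(u_i(\bar x))=0 .
\]
The symbol of $Q$ is that of $K$. Choose a nonsingular solution $y$ having all the $u_i$ among its components. Introduce unknowns for intermediate sums and squares, using $4ab=(a+b)^2-(a-b)^2$. This preserves nonsingularity, and every equation becomes affine or takes one of the forms $y_a=y_b^2$ and $y_a=\exp(y_b)$. The $l$-th equation can then be written as
\[
L_l(x,y)=w_l,\qquad w_l:=H_l(y_{b(l)}),
\]
where $L_l$ is affine and $H_l$ is a univariate $\cE$-germ with zero derivative at the base point. The linear part of $(L_l)_l$ in $y$ is the Jacobian at the base point, so it is invertible. Each $y_b$ is therefore an affine combination of the $x_j$ and $w_l$.

Use these combinations to represent $Q$, the $u_i^{\otimes2}$ and the $y_b^{\otimes2}$ by symmetric matrices indexed by $(x,w)$. Since $\nabla w_l(\bar x)=0$, the $(x,x)$-block of the matrix of $Q$ is its symbol, which is positive definite. Choose $\rho>0$ large and then $\varepsilon>0$ small. By the Schur complement criterion, the matrix of
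\[
Q':=Q+\rho\sum_lw_l^{\otimes2}-\varepsilon\sum_iu_i^{\otimes2}-\rho\varepsilon^2\sum_ly_{b(l)}^{\otimes2}
\]
is positive definite. Thus $Q'$ is a sum of tensor squares and belongs to $\cC$. Finally,
\[
K=Q'+\rho\sum_l\big(\varepsilon^2y_{b(l)}^{\otimes2}-w_l^{\otimes2}\big)+\sum_i\big(\varepsilon u_i^{\otimes2}+u_i\otimes S_i(u_i)\big),
\]
which lies in $\cC$ by \eqref{eq:small}.
\end{proof}

It remains to recognize the members of $\cN$. Let $\{a,b\}$ be the class of $a\otimes b$ in $\cU:=(V\otimes V)/\cN$. For a $1$-form $\omega=\sum_j\omega_j\,dx_j$ with coefficients in $\cE$, put $[\omega]:=\sum_j\{\omega_j,x_j\}$. Call a germ \emph{positive} if its value at $\bar x$ is positive. Part (b) below is the relation which identifies the first cyclic homology with $1$-forms modulo exact forms \cite[\S2.1]{Loday}. Part (d) is related to Cathelineau's work \cite{Cat} on the functional equation of entropy.

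\begin{proposition}[Rules for the bracket]\label{prop:bracket}
The following assertions hold.
\begin{enumerate}[(a)]
\itemsep0em
\item $\{a,b\}=-\{b,a\}$, and $\{S_1(u),S_2(u)\}=0$ for all univariate $\cE$-germs $S_1,S_2$.
\item $\{a,bc\}=\{ab,c\}+\{ac,b\}$.
\item The map $\Gamma(a,\ell):=\{ae^{-\ell},e^\ell\}$ is $\R$-bilinear. In particular, $\{a,s^\tau\}=\{\tau as^{\tau-1},s\}$ for positive $s$ and all $\tau\in\R$.
\item There is a linear map $\cU\to\cU$ which sends $\{a,s\}$ to $\{as,\log s\}$ whenever $s$ is positive.
\end{enumerate}
\end{proposition}

\begin{proof}
(a): Polarizing $\{u,u\}=0$ gives antisymmetry. For a suitable real $c$, the germ $S_1+cI$ is invertible, so $S_2(u)$ is a univariate $\cE$-function of $S_1(u)+cu$. Hence $\{S_1(u)+cu,S_2(u)\}=0$. Subtract $c\{u,S_2(u)\}=0$.

(b): Polarizing $\{u,u^2\}=0$ gives $\{a,bc\}+\{b,ac\}+\{c,ab\}=0$. Now use antisymmetry.

(c): The map $\Gamma$ is $\R$-linear in $a$. It is additive in $\ell$ by (b), and $\Gamma(u,u)=0$ by (a). Therefore $\Gamma(a,\ell)=-\Gamma(\ell,a)$, and so $\Gamma$ is $\R$-linear in $\ell$ as well. The power rule is the identity $\Gamma(as^\tau,\tau\log s)=\tau\,\Gamma(as^\tau,\log s)$.

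(d): For positive $s$, put $\beta(a,s):=\{as,\log s\}$, which is linear in $a$. If $a$ is also positive, then
\[
\beta(a,s)+\beta(s,a)=\{as,\log(as)\}=0
\]
by (a). Hence $\beta(a,\cdot)$ is additive and positively homogeneous on positive germs. Every germ is a difference of positive ones, so $\beta$ extends to a bilinear map on $\cE\times\cE$. By (a), it vanishes if either argument is constant. Also $\beta(u,S(u))=\beta(u,S(u)+c)=0$ for a large constant $c$, again by (a). Thus $\beta$ induces a linear map on $\cU$.
\end{proof}

The $\R$-linear maps $\phi\colon\cE\to\cU$ form an $\cE$-module under $(c\phi)(a):=\phi(ca)$. For $b\in\cE$, define an element $Db$ of this module by
\[
(Db)(a):=\{a,b\}-[a\,db].
\]
By Proposition~\ref{prop:bracket}(b), $D$ is an $\R$-linear derivation, and clearly $Dx_j=0$. Moreover,
\begin{equation}\label{eq:class}
\text{the class of $K_f$ in $\cU$ is }-[df]=(Df)(1).
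\end{equation}

Call a germ \emph{power-algebraic} if it is obtained from the coordinates by finitely many substitutions into algebraic germs and real powers of positive germs. We claim that
\begin{equation}\label{eq:tame}
\{a,b\}=[a\,db]\qquad\text{for all $a\in\cE$ and all power-algebraic $b$.}
\end{equation}
Indeed, suppose $Du_i=0$ for all $i$, and $y$ is a nonsingular solution of polynomial equations $F(u,y)=0$. Applying $D$ to these equations and inverting the Jacobian gives $Dy=0$. Likewise, $D(s^\tau)=\tau s^{\tau-1}Ds$ by Proposition~\ref{prop:bracket}(c). Hence $Db=0$ by induction, which is \eqref{eq:tame}.

\begin{theorem}[An exact criterion]\label{th:exact}
Let $f=r_0+\sum_{k=1}^Lr_k\log s_k$ be a germ at $\bar x$ with $\nabla^2f(\bar x)$ positive definite. Suppose $r_0$ is power-algebraic and, for $k\ge1$, the germs $r_k$ and $s_k$ are algebraic with $s_k$ positive. The following assertions are equivalent.
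\begin{enumerate}[(a)]
\itemsep0em
\item Some formula with blocks in $\cT^\infty$ agrees with $\nabla f$ near $\bar x$.
\item $\Omega_{\nabla f}=0$.
\item The form $\omega:=\sum_{k\geq1}r_k\,ds_k/s_k$ is closed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): This follows from Theorem~\ref{th:lower}.

(b)$\Leftrightarrow$(c): Partial derivatives of power-algebraic germs are power-algebraic. By \eqref{eq:rules}, twisted and ordinary derivatives agree on such germs. It follows that
\[
\delta_j\partial_if=\partial_j\partial_if+\Big(\frac1q-1\Big)\sum_{k\geq1}\partial_ir_k\,\frac{\partial_js_k}{s_k}.
\]
This is symmetric in $i$ and $j$ if and only if $d\omega=0$.

(c)$\Rightarrow$(a): We first show that $[\omega]=0$. The coefficients of $\omega$ are components of a nonsingular solution of a polynomial system. The complex points of this system at which the Jacobian is invertible form a smooth affine variety. Let $Y$ be its component through the base point. Then $\omega$ is a closed regular form on $Y$, so $\omega=\gamma^*\eta$ as in Fact~\ref{fact:albanese}. After a translation, $\gamma$ maps the base point to the identity of $G$.

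Take the real and imaginary parts of a system of regular local parameters of $G$ at the identity as real coordinates. In these coordinates, the group law and the map $\gamma$, regarded as a function of real $x$, are Nash. Let $c_1,\dots,c_e$ parametrize the coordinate axes. The map $(\theta_i)_i\mapsto\sum_ic_i(\theta_i)$, with the sum taken in $G$, has an invertible differential at $0$. Therefore $\gamma=\sum_ic_i(u_i)$ for algebraic germs $u_i$. On a commutative group, the pullback of an invariant $1$-form by a sum of maps is the sum of the pullbacks. Taking real parts gives $\omega=\sum_iS_i(u_i)\,du_i$, where the algebraic germs $S_i$ are defined by $S_i(\theta)\,d\theta=\operatorname{Re}c_i^*\eta$. By \eqref{eq:tame} and Proposition~\ref{prop:bracket}(a),
\[
[\omega]=\sum_i\{S_i(u_i),u_i\}=0 .
\]

By \eqref{eq:tame} again, this says that $\sum_{k\geq1}\{r_k/s_k,s_k\}=0$. Proposition~\ref{prop:bracket}(d) then gives $\sum_{k\geq1}\{r_k,\log s_k\}=0$. Hence
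\[
[df]=[dr_0]+\sum_{k\geq1}[\log s_k\,dr_k]+[\omega]=\{1,r_0\}+\sum_{k\geq1}\{\log s_k,r_k\}=0 .
\]
Thus $K_f\in\cN$ by \eqref{eq:class}. Lemmas~\ref{lem:cone} and~\ref{lem:factor} now give (a).
\end{proof}

We do not know whether (b) implies (a) for every $f\in\cE$ with positive definite Hessian. However, one additional block covers all such functions.

\begin{theorem}[One more block suffices]\label{th:complete}
Let $f\in\cE$ be defined by a system with $m$ exponential equations, and let $\nabla^2f(\bar x)$ be positive definite. Then $\nabla f$ agrees near $\bar x$ with a formula whose blocks are members of $\cT^\infty$ and at most $m$ copies of $\nabla\kappa$.
\end{theorem}

\begin{proof}
Put $\Phi(a,\ell):=\{a,\ell\}-\Gamma(a,\ell)$. By Proposition~\ref{prop:bracket}, $\Phi$ is bilinear and $\Phi(1,\ell)=0$. Write the exponential equations as $s_k=\exp(\ell_k)$, and let $\phi_k:=\Phi(\cdot,\ell_k)$. The definition of $D$ gives
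\[
Ds_k-s_kD\ell_k=-s_k\phi_k .
\]
Applying $D$ to the polynomial equations as well, we obtain a linear system for $Dy$ with the invertible matrix $J(1)$. Its right side has entries $0$ and $-s_k\phi_k$. Therefore $Df=\sum_kr_k\phi_k$ for some $r_k\in\cE$. By \eqref{eq:class}, the class of $K_f$ is $\sum_k\Phi(r_k,\ell_k)$. Adding constants, we may assume that each $r_k$ is positive.

For $\theta>0$, the value of $\nabla\kappa$ at $(r_k,r_ke^{-\theta\ell_k})$ is $(\theta\ell_k+1,-e^{\theta\ell_k})$. The corresponding tensor is
\[
K_k:=r_k\otimes\theta\ell_k-r_ke^{-\theta\ell_k}\otimes e^{\theta\ell_k}.
\]
Its class is $\Phi(r_k,\theta\ell_k)=\theta\,\Phi(r_k,\ell_k)$, and its symbol is the value of $\theta^2r_k\nabla\ell_k\nabla\ell_k^\top$ at $\bar x$. Hence $K_f-\theta^{-1}\sum_kK_k$ belongs to $\cN$, and its symbol tends to $\nabla^2f(\bar x)$ as $\theta\downarrow0$. For small $\theta$ it belongs to $\cC$, by Lemma~\ref{lem:cone}. Apply Lemma~\ref{lem:factor} with $m$ copies of $\theta^{-1}\nabla\kappa$ and the resulting members of $\cT^\infty$.
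\end{proof}

\section{Examples and Illustrations}\label{s:examples}

In the examples below, convex functions given on an open convex set are understood to be extended by their lsc hulls.

\subsection{Proximity Operators of Divergences}

For $\alpha\in\R\setminus\{0,1\}$, the \emph{power divergence} is the convex function
\[
f_\alpha(x_1,x_2):=\frac{x_1^\alpha x_2^{1-\alpha}-\alpha x_1-(1-\alpha)x_2}{\alpha(\alpha-1)}\qquad(x_1,x_2>0).
\]
The family is completed by its limits, the Kullback--Leibler divergences $f_1(x_1,x_2):=\kappa(x_1,x_2)-x_1+x_2$ and $f_0(x_1,x_2):=f_1(x_2,x_1)$.

\begin{corollary}[Power divergences]\label{cor:power}
Let $\alpha\in\R$ and $\lambda>0$, and let $Z$ be the open set on which $\prox_{f_\alpha}^\lambda$ has positive coordinates.
\begin{enumerate}[(a)]
\itemsep0em
\item If $\alpha\notin\{0,1\}$, then near each point of $Z$ the operator $\prox_{f_\alpha}^\lambda$ agrees with a formula with blocks in $\cT^\infty$.
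\item If $\alpha\in\{0,1\}$ and $T$ is given by a formula of weight zero, then $\prox_{f_\alpha}^\lambda(z)\notin T(z)$ for almost every $z\in Z$.
\end{enumerate}
\end{corollary}

\begin{proof}
Formulas can be inverted without changing their blocks, so it suffices to consider $P:=I+\lambda\nabla f_\alpha$ on the open quadrant.

(a): The function $\frac12\|\cdot\|^2+\lambda f_\alpha$ is power-algebraic and has a positive definite Hessian. Apply Theorem~\ref{th:exact} with $L=0$.

(b): By symmetry, we may take $\alpha=1$. Then $P_1=x_1+\lambda\log(x_1/x_2)$ and $P_2=x_2+\lambda(1-x_1/x_2)$. By \eqref{eq:rules},
\begin{equation}\label{eq:KL}
\delta_2P_1-\delta_1P_2=\frac{\lambda}{x_2}\Big(1-\frac1q\Big)\ne0 .
\end{equation}
Apply Theorem~\ref{th:lower}.
\end{proof}

\begin{example}[Divergences containing logarithms]
Let $\varphi=a_0+\sum_{k\geq1}a_k\log b_k$ be convex on $(0,\infty)$, where the $a_k$ and $b_k>0$ have algebraic germs. Consider $f(x_1,x_2)=x_2\varphi(u)$ with $u=x_1/x_2$. For $\frac12\|\cdot\|^2+\lambda f$, the form in Theorem~\ref{th:exact} is
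\[
\omega=\lambda x_2\,c(u)\,du,\qquad c:=\sum_{k\geq1}a_kb_k'/b_k .
\]
Since $d\omega=\lambda c(u)\,dx_2\wedge du$, conclusion (a) of Corollary~\ref{cor:power} holds for $f$ if $c\equiv0$, and conclusion (b) holds otherwise. For the Jeffreys divergence, $\varphi(u)=(u-1)\log u$ and $c=1-1/u$, so no formula of weight zero exists. For the Jensen--Shannon divergence, $\varphi(u)=u\log u-(1+u)\log\frac{1+u}{2}$ and $c\equiv0$.
\end{example}

\subsection{Sharpness of the Weight Bound}

\begin{example}[Relative entropy of two vectors]
Let $f(x,x'):=\sum_{i=1}^m\kappa(x_i,x_i')$ on the open orthant of $\R^{2m}$, and put $P:=I+\lambda\nabla f$. By \eqref{eq:KL}, $\Omega_P$ is a direct sum of $m$ nonzero alternating matrices of order two, so it has rank $2m$. Hence any formula which agrees with $\prox_f^\lambda$ on a non-null subset of the range of $P$ has weight at least $m$. The formula
\[
\big(I+\lambda(\nabla\kappa\times\dots\times\nabla\kappa)\big)^{-1}
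\]
has weight exactly $m$. Thus Theorem~\ref{th:lower} is sharp for every $m$. In particular, $m-1$ two-dimensional blocks never suffice, however they are chosen and however many one-dimensional blocks accompany them.
\end{example}

\subsection{Penalty and Matrix Functions}

\begin{example}[Quadratic penalties]
The function $f(x)=\frac12(x_1+e^{x_2})^2$ has a positive definite Hessian where $x_1+e^{x_2}>0$. Here $\delta_2\partial_1f=qe^{x_2}$ and $\delta_1\partial_2f=e^{x_2}$. So no formula of weight zero gives $\nabla f$ on an open subset of this region, while one copy of $\nabla\kappa$ suffices locally by Theorem~\ref{th:complete}. On the other hand, Theorem~\ref{th:exact} gives local formulas with blocks in $\cT^\infty$ for the gradient of $\frac12(x_1+x_2^\tau)^2$ on the open quadrant, for every real $\tau>1$.
\end{example}

\begin{example}[Functions of a symmetric matrix]
The functions $-\log\det X$ and $\tr(X\log X)$ have positive definite Hessians on the cone of positive definite matrices. For the first, $\omega=-d\log\det X$ is closed. For the second, the eigenvalues $\mu_k$ are algebraic near a matrix with simple spectrum, and $\omega=\sum_k\mu_k\,d\mu_k/\mu_k=d\tr X$ is closed. By Theorem~\ref{th:exact}, both gradients are locally given by formulas with blocks in $\cT^\infty$: the first near every positive definite matrix, and the second near every one with simple spectrum.
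\end{example}

\end{document}
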